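# A k√r Lower Bound for Learning r-of-k Functions by Weighted Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatano and Watanabe proved that InfoBoost fits $m$ examples of an r-of-k function ($r\le k/2$) in $O(rk\log m)$ iterations. We ask how far their assumption can be weakened, if only every $d$ of the examples are required to agree with some r-of-k function. For $r$ above an absolute constant and $n\ge k^5$ variables, we construct a sample that satisfies this condition with $d=\Omega(k\sqrt r\log n)$, yet no weighted vote of literals fits it. For $r\ge Cs^6$, the construction also defeats votes of arbitrary $s$-variable functions, at the cost of a factor $s^3$ in $d$. The example is optimal to within $O(\sqrt{\log k})$ for fixed $s$, since the $O(rk\log m)$ bound holds for some $d=O(k\sqrt{r\log k}\,\log n)$. In the same parameter range, it follows that every deterministic online learner using threshold functions of a fixed degree can be forced to make $\Omega(k\sqrt r\log n)$ mistakes on r-of-k functions. The exponent of $r$ is best possible when running time is unrestricted.

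## 1 Introduction

A boosting algorithm builds a weighted vote of simple hypotheses, and it makes progress as long as every reweighting of the sample leaves some simple hypothesis with an advantage. Hatano and Watanabe [HW04b], extending work on disjunctions [HW04a], studied samples labeled by an r-of-k function, which is positive when at least $r$ of $k$ relevant variables are on. They showed that InfoBoost [Asl00, SS99] then reduces its error bound by a factor $1-\Omega(1/(rk))$ per iteration, and so becomes consistent after $O(rk\log m)$ iterations.

Their proof averages over the relevant variables of one target that explains the whole sample. This paper studies how much of that assumption is needed. Call a sample *$d$-locally r-of-k* if every $d$ of its examples agree with some r-of-k function, which may depend on the examples. The question is natural for the filtering framework discussed at the end of [HW04b], where a booster sees only a small subsample of each distribution. How large can these subsamples be, and always look like r-of-k data, while no base hypothesis has any advantage?

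Earlier work suggests two answers. One is $k\log n$, roughly the logarithm of the number of targets over $n$ variables and the mistake bound of the halving algorithm. The other is $rk\log n$, the mistake bound of Winnow [Lit88]. Sabato et al. [SSSHZ15] showed that a rate proportional to $rk$ is optimal for a real-weighted generalization of the class under the hinge loss. We show that, for $r$ above a constant and $n\ge k^5$, the answer is the geometric mean $k\sqrt r\log n$, up to a factor $O(\sqrt{\log k})$.

Here is the idea of the lower bound. Divide some variables into $k$ blocks. In an *easy* example each block is constant, and $r$ or $r-1$ blocks are on, according to the label. Any choice of one variable per block classifies all easy examples correctly, and each variable has advantage about $1/k$. In a *hard* example the variables are random, with a bias of about $\sqrt r/k$ against the label. Thus a $1/\sqrt r$ fraction of hard examples cancels every advantage. This bias moves a sum of $k$ variables by only about one standard deviation, so we can still choose variables that fit any $\Omega(k\log n)$ hard examples. Now place about $\sqrt r$ copies of this structure side by side, and make each example hard in just one copy. Given a set of about $k\sqrt r\log n$ examples, some copy sees few hard ones, and that copy supplies a consistent target.

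The largest $d$ for which such a sample exists is essentially the strong consistency dimension [BCGS02], or dual Helly number [BHMZ20, HLM21], of r-of-k functions relative to halfspaces. It is a lower bound on the number of mistakes in online learning. The best published bound we know for arbitrary deterministic learners with halfspace hypotheses is $\Omega(k\log(n/k))$, which follows from [Lit88] and holds for all hypothesis classes. We gain a factor $\sqrt r$, even against polynomial threshold functions of any fixed degree.

The main technical step is to fit $\Omega(k\log n)$ hard examples exactly, with no logarithmic loss. We do this with a random walk that never leaves a narrow window, yet whose steps are close to independent coin flips. Stationary walks are used in a similar spirit in discrepancy theory [LSS22]. We select variables by rejection sampling, as in channel simulation [HJMR10]. For higher degrees we use symmetrization and polynomial inequalities [MP69, Pat92], together with the duality between polynomials and indistinguishable distributions [BIVW16].

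## 2 Preliminaries

Instances lie in $\{0,1\}^n$ and labels in $\{-1,+1\}$. We always assume $1\le r\le k/2$ and $k\le n$. For a set $A$ of variables, let $x(A)=\sum_{i\in A}x_i$. If $|A|=k$, the r-of-k function $f_A$ is $+1$ when $x(A)\ge r$ and $-1$ otherwise. A *sample* is a finite set of labeled instances. It is *$d$-locally r-of-k* if each subset of size at most $d$ is consistent with some $f_A$.

A *vote of degree $s$* is the sign of a real polynomial of degree at most $s$, with either convention for $\mathrm{sign}(0)$. This covers all weighted votes, confidence-rated or not, of $s$-variable functions or depth-$s$ decision trees. Two distributions are *$s$-indistinguishable* if every polynomial of degree at most $s$ has the same expectation under both.

For a distribution $D$ on a sample and a two-valued hypothesis $h$, put
$$Z_D(h)=2\sum_b\sqrt{\Pr_D[h(x)=b,\,y=+1]\,\Pr_D[h(x)=b,\,y=-1]}.$$
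InfoBoost starts from the uniform distribution $D_1$. At iteration $t$ it selects a variable or constant $h_t$ minimizing $Z_{D_t}$, and adds a term $g_t(h_t(x))$ to its vote. It multiplies the weight of each example $(x,y)$ by $e^{-yg_t(h_t(x))}$ and divides by the normalizer $Z_t$. The two values of $g_t$ are chosen to minimize $Z_t$, which gives $Z_t=Z_{D_t}(h_t)$. If this calls for an infinite value, we use finite values with $Z_t\le Z_{D_t}(h_t)+1/(64rk)$. The output is a vote of degree 1.

**Theorem 1** ([SS99, Asl00])**.** After $T$ iterations, the training error of InfoBoost is at most $\prod_{t\le T}Z_t$.

We use the inequalities of Markov and Bernstein. If a polynomial $P$ of degree at most $s$ satisfies $|P|\le1$ on $[-B,B]$, then $|P'(u)|\le s^2/B$ and $|P'(u)|\le s/\sqrt{B^2-u^2}$ for $|u|<B$. We write $\mathrm{KL}$ for relative entropy with natural logarithms.

## 3 Main Result

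**Theorem 2.** There are absolute constants $C_0,c_0>0$ with the following property. Let $s\ge1$ be an integer, $C_0s^6\le r\le k/2$, and $n\ge k^5$. Then there is a sample of at most $2(n+1)^s$ examples such that

1. it is $d$-locally r-of-k for $d=c_0\,k\sqrt r\,\ln n/s^3$, and
2. some distribution on its positive instances is $s$-indistinguishable from some distribution on its negative instances.

In particular, no vote of degree $s$ is consistent with it.

The last claim follows from item 2, because the polynomial of a consistent vote is strictly larger on every positive instance than on every negative one. Item 2 also gives a balanced distribution $D$ with $Z_D(h)=1$ for every function $h$ of $s$ variables.

We take $C_0$ sufficiently large, so that $r$, $k$ and $n$ are all large. Note that $k\le n^{1/5}$ and $s\le n^{1/30}$. Set
$$B=\lfloor\sqrt r/s\rfloor\ge16s^2,\qquad N=\lceil n^{0.3}\rceil,\qquad d_0=\lfloor10^{-5}k\ln n\rfloor .$$
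A *block* consists of $N$ variables, a *table* of $k$ blocks, and a *part* of $N$ tables. A *transversal* is a set containing one variable from each block of a single table. Until the proof of Theorem 2, we work within one part.

For an integer $0\le a\le k$ and $\rho\in[0,1]$, define a distribution $U(a,\rho)$ on assignments to the part as follows. Independently for each table, draw $z\in\{0,1\}^k$ uniformly among vectors with $a$ ones. Then set each variable of block $i$ to 1 independently with probability
$$p_i=\rho z_i+(1-\rho)a/k .$$
The easy examples come from $E_{+1}=U(r,1)$ and $E_{-1}=U(r-1,1)$. Their blocks are constant, which gives the following.

**Fact 1.** If $x$ is in the support of $E_y$, then $f_A(x)=y$ for every transversal $A$.

The hard examples use parameters from the grid
$$\Gamma=\{r-B,\dots,r+B\}\times\Big\{0,\tfrac1{4s^2},\tfrac2{4s^2},\dots,1-\tfrac1{4s^2}\Big\}.$$
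We have $|\Gamma|\le n$. We first show that hard examples can be given arbitrary labels.

**Lemma 1.** Fix $(a_j,\rho_j)\in\Gamma$ and $y_j\in\{-1,+1\}$ for $j=1,\dots,d_0$. Draw $x^j\sim U(a_j,\rho_j)$ independently. With probability at least $1-2^{-N}$, some transversal $A$ has $f_A(x^j)=y_j$ for all $j$.

**Proof.** The tables are independent, so it suffices to show that a given table contains such a transversal with probability at least $1/2$. We define ideal values for the chosen variables, and then look for variables that take these values.

*(Step 1: one example.)* Drop the index $j$ and fix $z$. Let $v_i=p_i(1-p_i)>0$. We have $\sum_ip_i=a$ and
$$W^2:=\sum_iv_i=a(1-a/k)(1-\rho^2)\ge\frac r{32s^2},$$
because $r/2\le a\le3k/4$. Hence $W\ge10$ and $B\le6W$. The number $W$ does not depend on $z$, so by symmetry $\mathbf E_z\,v_i=W^2/k$.

Put $p_i'=p_i+10yv_i/W$. Since $|p_i'-p_i|\le v_i$, we have $p_i'\in[0,1]$ and $p_i'(1-p_i')\le2v_i$. Apply Lemma A of the Appendix to $W$ and $p_1',\dots,p_k'$. It gives a Markov chain $J_0,\dots,J_k$ with increments $\xi_i\in\{0,1\}$ whose sum is always within $2W+1$ of $a+10yW$. As $|a-r|\le6W$,
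$$\sum_i\xi_i\ge r\ \text{ if }y=+1,\qquad\sum_i\xi_i\le r-1\ \text{ if }y=-1.\tag{1}$$
Let $\kappa_i=\Pr[\xi_i=1\mid z,J_{i-1}]$. For fixed $z$, Lemma A also gives
$$\mathbf E(\kappa_i-p_i)^2\le2\cdot96\,\frac{4v_i^2}{W^2}+2\cdot\frac{100v_i^2}{W^2}\le\frac{1000v_i^2}{W^2}.$$
Dividing by $v_i$ and averaging over $z$, we obtain
$$\mathbf E\big[(\kappa_i-p_i)^2/v_i\big]\le1000/k.\tag{2}$$

*(Step 2: the ideal process.)* Run Step 1 independently for the $d_0$ examples, including the choice of $z$. The *state* before step $i$ consists of the $d_0$ vectors $z$ and the $d_0$ values $J_{i-1}$. Given the state, let $Q_i$ and $P_i$ be the product distributions on $\{0,1\}^{d_0}$ whose means are the examples' values of $\kappa_i$ and $p_i$, respectively. The vector of increments at step $i$ has law $Q_i$.

Let $\Lambda_i$ be the ratio $Q_i/P_i$ evaluated at this vector. Given the state, one example contributes a factor with expectation
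$$\frac{\kappa_i^2}{p_i}+\frac{(1-\kappa_i)^2}{1-p_i}=1+\frac{(\kappa_i-p_i)^2}{v_i}.$$
By independence and (2), $\mathbf E\Lambda_i\le(1+1000/k)^{d_0}\le n^{0.01}$. Put $K=4kn^{0.01}$. Then $\Pr[\Lambda_i>K]\le1/(4k)$, so with probability at least $3/4$ we have $\Lambda_i\le K$ for all $i$.

*(Step 3: choosing the variables.)* Use the vectors $z$ that generated the table, and draw the values $J_0$ as in the ideal process. The *column* of a variable is its vector of values on $x^1,\dots,x^{d_0}$. Given the vectors $z$ and everything done before step $i$, the $N$ columns of block $i$ are independent with law $P_i$.

Scan these columns in order. Accept a column $u$ with probability $Q_i(u)/(KP_i(u))$ if this number is at most 1, and reject it otherwise. The first accepted column determines the chosen variable and serves as the vector of increments. If no column is accepted, the process fails.

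A single trial accepts with probability at most $1/K$. Therefore each $u$ with $Q_i(u)\le KP_i(u)$ is selected with probability at least
$$\frac{Q_i(u)}K\sum_{l=0}^{N-1}\Big(1-\frac1K\Big)^l\ge Q_i(u)\big(1-e^{-N/K}\big)\ge Q_i(u)\Big(1-\frac1{4k}\Big),$$
since $N\ge K\ln(4k)$. Multiply these bounds along each ideal trajectory on which all $\Lambda_i\le K$, and sum over these trajectories. The process completes with probability at least $\frac34(1-\frac1{4k})^k>\frac12$. A completed trajectory has positive probability in the ideal process, so it satisfies (1) for every example. □

Next we fix one finite set of hard instances. For a set $\Omega$, write $\|f\|_\Omega=\max_{x\in\Omega}|f(x)|$.

**Lemma 2.** There is a set $\Omega$ of assignments to a part such that

(i) every labeling of at most $d_0$ points of $\Omega$ agrees with $f_A$ for some transversal $A$, and

(ii) $|\mathbf E_{U(a,\rho)}f|\le2\|f\|_\Omega$ for all $(a,\rho)\in\Gamma$ and all polynomials $f$ of degree at most $s$.

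**Proof.** Let $\Omega$ consist of $n^{9s}$ independent draws from $U(a,\rho)$ for each $(a,\rho)\in\Gamma$. The number of ways to choose and label $d_0$ draws is at most
$$(2n^{9s+1})^{d_0}=\exp(O(sk\ln^2n))=\exp(O(n^{0.24})).$$
By Lemma 1 and the union bound, (i) fails with probability less than $1/2$.

Let $\delta=n^{-4s}/2$. A part has fewer than $n$ variables, so there are at most $n^{2s}$ monomials of degree at most $2s$. By Hoeffding's inequality, except with probability $2n^{2s+1}e^{-n^s/2}<1/2$, every such monomial has empirical mean within $\delta$ of its true mean at every grid point. Fix draws with this property and with (i).

We may take all polynomials to be multilinear. Let $\|f\|_c$ be the sum of the absolute values of the coefficients of $f$, and let $\sigma^2=\mathbf E_{U(r,0)}f^2$. Under $U(r,0)$ the variables are independent with mean $p=r/k$. Expand $f$ in the orthonormal basis of products of the functions $(x_i-p)/\sqrt{p(1-p)}$. The expansion has at most $n^s$ terms, each with a coefficient of absolute value at most $\sigma$. Each basis function involved has $\|\cdot\|_c\le(3\sqrt k)^s\le n^s$. Thus $\|f\|_c\le n^{2s}\sigma$.

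Since $\|f^2\|_c\le\|f\|_c^2$, the draws from $U(r,0)$ show that
$$\|f\|_\Omega^2\ge\sigma^2-\delta\|f\|_c^2\ge\sigma^2/2 .$$
It follows that $\delta\|f\|_c\le\|f\|_\Omega$. At any grid point we now have $|\mathbf E_{U(a,\rho)}f|\le\|f\|_\Omega+\delta\|f\|_c\le2\|f\|_\Omega$. □

A small amount of weight on $\Omega$ is enough to cancel the advantage on the easy examples.

**Lemma 3.** There are nonnegative measures $\psi_{+1},\psi_{-1}$ on $\Omega$, with disjoint supports and a common mass $\eta\le8s/B$, such that the two distributions $G_y=(E_y+\psi_y)/(1+\eta)$ are $s$-indistinguishable.

**Proof.** Let $f$ have degree at most $s$. We claim that $F(a,\rho)=\mathbf E_{U(a,\rho)}f$ is given by a polynomial of degree at most $s$ in each of $a$ and $\rho$. Given the vectors $z$, the mean of a multilinear monomial is a product of at most $s$ factors $\rho z_i+(1-\rho)a/k$. Expand this product. Different tables are independent, and a product of $l$ distinct $z_i$ from one table has mean $\binom al/\binom kl$, which has degree $l$ in $a$. The claim follows.

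Fix an integer $a\in[r-B,r+B]$. Every $\rho\in[0,1]$ is within $1/(4s^2)$ of a grid value. By Markov's inequality, the derivative of $F(a,\cdot)$ on $[0,1]$ is bounded by $2s^2$ times the maximum of $|F(a,\cdot)|$ there. So this maximum is at most twice the maximum on the grid, and Lemma 2 gives $|F(a,1)|\le4\|f\|_\Omega$.

Since $B\ge s^2$, the same argument in the variable $a$ gives $|F(a,1)|\le8\|f\|_\Omega$ for all real $a\in[r-B,r+B]$. Bernstein's inequality, used on $[r-1,r]$, then yields
$$|\mathbf E_{E_{+1}}f-\mathbf E_{E_{-1}}f|=|F(r,1)-F(r-1,1)|\le\frac{16s}B\,\|f\|_\Omega .$$

Thus $\mathbf E_{E_{-1}}f-\mathbf E_{E_{+1}}f$ is a well-defined linear functional of the restriction of $f$ to $\Omega$, with norm at most $16s/B$. By the Hahn–Banach theorem it equals $\sum_{x\in\Omega}\psi(x)f(x)$ for some $\psi$ with $\sum_x|\psi(x)|\le16s/B$. Taking $f=1$ shows that $\sum_x\psi(x)=0$. Let $\psi_{+1}$ and $\psi_{-1}$ be the positive and negative parts of $\psi$. □

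**Proof of Theorem 2.** Let $q$ be the largest power of two not exceeding $B/(8s)$. Then $q\ge2$ and $\sqrt r/(32s^2)\le q\le n^{0.1}$. Since $1/(1+\eta)\ge1-1/q$, we can write
$$G_y=(1-1/q)E_y+(1/q)H_y,$$
where $H_y$ is a distribution on the union of the supports of $E_y$ and $\psi_y$.

Take $q$ disjoint parts, indexed by the field $\mathbb F_q$. They use $qkN^2\le n$ variables, and any remaining variables are set to 0. Define a distribution $D_y$ on instances as follows. Choose a uniformly random monic polynomial $\pi$ of degree $s$ over $\mathbb F_q$. Then, independently for each $j\in\mathbb F_q$, draw part $j$ from $H_y$ if $\pi(j)=0$, and from $E_y$ otherwise.

The values of $\pi$ at any $s$ or fewer points are independent and uniform. Hence any $s$ or fewer parts are independent with law $G_y$. A monomial of degree at most $s$ involves at most $s$ parts, so Lemma 3 shows that $D_{+1}$ and $D_{-1}$ are $s$-indistinguishable. Let the sample consist of all $(x,y)$ with $x$ in the support of $D_y$.

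Call a part of an example $(x,y)$ *hard* if it lies outside the support of $E_y$. Each example has at most $s$ hard parts, since $\pi$ has at most $s$ roots. So, given at most $qd_0/s$ examples, some part $j$ is hard in at most $d_0$ of them. Those hard parts are points of $\Omega$, labeled by the sign of $\psi$. By Lemma 2, a transversal of part $j$ classifies these examples correctly. By Fact 1, it classifies the other examples correctly too. Finally, $qd_0/s\ge c_0k\sqrt r\ln n/s^3$ for an absolute constant $c_0>0$.

By Carathéodory's theorem, each $D_y$ can be replaced by a distribution on at most $(n+1)^s$ points of its support with the same moments up to degree $s$. Discarding the other examples preserves item 1. □

We now show that Theorem 2 is nearly tight. Define the *violation* of a $k$-set $A$ on an example $(x,y)$ by
$$\mathrm{viol}(A;x,y)=\begin{cases}r-x(A)&\text{if }y=+1,\\ x(A)-(r-1)&\text{if }y=-1.\end{cases}$$
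Then $f_A(x)=y$ exactly when the violation is at most 0. A large violation can be detected from a small random subset of $A$, as in the margin analysis of [SFBL98]. Lemma B of the Appendix applies this observation at all scales.

**Lemma 4.** There is a number $M=O(k\sqrt{r\ln k}\,\ln(en/k))$, and a rule assigning a distribution $\mu$ on $k$-sets to each sequence of examples consistent with an r-of-k function, with the following property. Suppose that every example in such a sequence has $\mathbf E_{A\sim\mu}\mathrm{viol}(A;x,y)>1/4$, where $\mu$ is assigned to the examples before it. Then the sequence has length at most $M$.

**Proof.** Let $\mu^{(\ell)}$ be the law of a uniformly random $\ell$-subset of $A\sim\mu$, and let $u_\ell$ be uniform on all $\ell$-subsets of the $n$ variables. With the coefficients $\gamma_\ell$ of Lemma B, put
$$\Psi(\mu)=\sum_{\ell=1}^k\gamma_\ell\,\mathrm{KL}(\mu^{(\ell)}\|u_\ell).$$
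The rule takes a minimizer of $\Psi$ among distributions on the sets $A$ consistent with the sequence. By convexity,
$$\mathrm{KL}(\mu^{(\ell)}\|u_\ell)\le\ln\frac{\binom n\ell}{\binom k\ell}=\sum_{i<\ell}\ln\frac{n-i}{k-i}\le\frac\ell k\ln\binom nk,$$
where the last step holds because the summands are nondecreasing in $i$. Hence $0\le\Psi\le O(k\sqrt{r\ln k}\,\ln(en/k))$.

Let $\mu$ and $\nu$ be the minimizers before and after an example. The Pythagorean inequality [Csi75] states that if $Q$ minimizes $\mathrm{KL}(\cdot\|R)$ on a convex set containing $P$, then $\mathrm{KL}(P\|R)\ge\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|R)$. Apply it to the mixtures over $\ell$ with weights proportional to $\gamma_\ell$, noting that different $\ell$ have disjoint supports. Together with Lemma B, it gives
$$\Psi(\nu)-\Psi(\mu)\ge\sum_\ell\gamma_\ell\,\mathrm{KL}(\nu^{(\ell)}\|\mu^{(\ell)})\ge\mathbf E_\mu\mathrm{viol}-\frac18>\frac18 .$$
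The bound on $\Psi$ now limits the length of the sequence. □

**Theorem 3.** There is an absolute constant $C_1$ such that the following holds for all $1\le r\le k/2$ and $n\ge k$. If a sample of $m$ examples is $d$-locally r-of-k with $d\ge C_1k\sqrt{r\ln k}\,\ln(en/k)$, then the hypothesis of InfoBoost is consistent with it after any $T>64rk\ln m$ iterations.

**Proof.** Choose $C_1$ so that $d\ge M+1$. Starting from the empty sequence, keep appending an example of the sample whose expected violation under the current $\mu$ exceeds $1/4$. Local consistency ensures that Lemma 4 applies up to length $\lfloor M\rfloor+1$, so the process stops within $M$ steps. For the final $\mu$, let $w_i=\Pr_{A\sim\mu}[i\in A]$. Then $\sum_iw_i=k$, positive examples have $w\cdot x\ge r-1/4$, and negative examples have $w\cdot x\le r-3/4$.

Let $D$ be any distribution on the sample. If one label has weight 0, then $Z_D=0$ for every hypothesis. Otherwise, let $\alpha_i$ and $\beta_i$ be the means of $x_i$ given $y=+1$ and $y=-1$. Then
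$$Z_D(x_i)\le\sqrt{\alpha_i\beta_i}+\sqrt{(1-\alpha_i)(1-\beta_i)}\le1-\tfrac12\big(\sqrt{\alpha_i}-\sqrt{\beta_i}\big)^2 .$$
The function $(\sqrt\alpha-\sqrt\beta)^2$ is convex, so
$$\sum_i\frac{w_i}k\big(\sqrt{\alpha_i}-\sqrt{\beta_i}\big)^2\ge\frac{\big(\sqrt{r-1/4}-\sqrt{r-3/4}\big)^2}k\ge\frac1{16rk}.$$
Some variable therefore has $Z_D(x_i)\le1-1/(32rk)$. Thus $Z_t\le1-1/(64rk)$ for every $t$, and by Theorem 1 the training error is below $1/m$. □

In the online model, a learner holds a hypothesis, predicts the label of the next instance with it, and is then told the true label. The two bounds carry over to this model.

**Corollary 4.** Let $C_0s^6\le r\le k/2$ and $n\ge k^5$. Every deterministic online learner whose hypotheses are votes of degree $s$ makes at least $\lfloor c_0k\sqrt r\ln n/s^3\rfloor$ mistakes on some sequence labeled by an r-of-k function. With unrestricted running time, a deterministic learner using votes of degree 1 makes $O(k\sqrt{r\ln k}\,\ln n)$ mistakes on every such sequence.

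**Proof.** For the lower bound we use the standard adversary [BCGS02, HLM21]. In each round, present an example from the sample of Theorem 2 that the current vote misclassifies. The first $\lfloor d\rfloor$ examples are consistent with an r-of-k function.

For the upper bound, apply the rule of Lemma 4 to the past mistakes, and predict $+1$ when $\mathbf E_{A\sim\mu}x(A)\ge r-1/2$. This is a vote of degree 1. Each mistake has expected violation at least $1/2$, so there are at most $M$ mistakes. □

## 4 Concluding Remarks

For $r$ above a constant and $n\ge k^5$, the guarantee of [HW04b] survives under local consistency down to the scale $k\sqrt r\log n$, up to a factor $O(\sqrt{\log k})$. Below that scale there may be no consistent vote at all, even of decision trees of a fixed depth (for $r$ large in terms of the depth). These results concern the assumption of their theorem. They do not address the conjecture in [HW04b] that its iteration count is tight.

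Three questions remain. The first is whether the factor $\sqrt{\log k}$ can be removed. The second is the true dependence on $s$. The third concerns efficiency. The distributions of Lemma 4 appear only in the analysis of Theorem 3, but the learner of Corollary 4 has to compute them, and we give no polynomial-time method for doing so.

## Appendix

**Lemma A.** Let $W\ge1$ and $p_1,\dots,p_k\in[0,1]$. There is an integer-valued Markov chain $J_0,\dots,J_k$ with increments in $\{0,1\}$ such that

(i) $|J_k-J_0-\sum_ip_i|\le2W+1$ always, and

(ii) $\kappa_i=\Pr[J_i-J_{i-1}=1\mid J_{i-1}]$ satisfies $\mathbf E(\kappa_i-p_i)^2\le96\,p_i^2(1-p_i)^2/W^2$.

**Proof.** Let $\phi(u)=\max\{W-|u|,0\}$, and let $\Theta$ have density $c\phi^2$, where $c=3/(2W^3)$. Put $b_i=p_1+\dots+p_i$ and $J_0=\lfloor\Theta\rfloor$. Given $J_{i-1}$, draw a fresh $\Theta$ conditioned on $\lfloor\Theta+b_{i-1}\rfloor=J_{i-1}$, and set $J_i=\lfloor\Theta+b_i\rfloor$. The increment is 0 or 1. By induction, $J_i$ has the law of $\lfloor\Theta+b_i\rfloor$ for an unconditioned $\Theta$. Since $|\Theta|\le W$, this proves (i).

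A value of $J_{i-1}$ confines $\Theta$ to a unit interval $I$, and the increment is 1 on a subinterval $I'$ of length $p_i$. Let $\omega_I=\sup_I\phi^2-\inf_I\phi^2$. Then
$$\Big|\int_{I'}\phi^2-p_i\int_I\phi^2\Big|=\Big|(1-p_i)\int_{I'}\phi^2-p_i\int_{I\setminus I'}\phi^2\Big|\le p_i(1-p_i)\,\omega_I .$$
Summing over the intervals of positive probability, of which there are at most $2W+2\le4W$, we get
$$\mathbf E(\kappa_i-p_i)^2\le c\,p_i^2(1-p_i)^2\sum_I\frac{\omega_I^2}{\int_I\phi^2}.$$
For one interval, let $h=\sup_I\phi$ and $\tau=\min\{h/2,1\}$. As $\phi$ is 1-Lipschitz, $\omega_I\le\min\{h^2,2h\}=2h\tau$. Also $\phi\ge h/2$ on a subinterval of $I$ of length $\tau$, so $\int_I\phi^2\ge h^2\tau/4$. Each summand is therefore at most 16, and $64cW=96/W^2$. □

**Lemma B.** There are $\gamma_1,\dots,\gamma_k\ge0$, depending only on $r$ and $k$, with $\sum_\ell\gamma_\ell\,\ell/k=O(\sqrt{r\ln k})$, such that the following holds. Let $(x,y)$ be an example, and let $\mu,\nu$ be distributions on $k$-sets with $f_A(x)=y$ for all $A$ in the support of $\nu$. Then
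$$\mathbf E_{A\sim\mu}\mathrm{viol}(A;x,y)\le\frac18+\sum_\ell\gamma_\ell\,\mathrm{KL}(\nu^{(\ell)}\|\mu^{(\ell)}).$$

**Proof.** Write $V$ for the violation, $A'$ for the random $\ell$-subset of $A$, and $\Delta_\ell=\mathrm{KL}(\nu^{(\ell)}\|\mu^{(\ell)})$. The standard inequality $\mathrm{KL}(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$ shows that every event $\mathcal E$ satisfies
$$\Big|\sqrt{\mu^{(\ell)}(\mathcal E)}-\sqrt{\nu^{(\ell)}(\mathcal E)}\Big|\le\sqrt{\Delta_\ell}.\tag{3}$$

*(Case 1: $r\le\ln k$.)* Apply (3) with $\ell=1$ to the event $x(A')=1$, whose probability is $\mathbf E\,x(A)/k$. Under $\nu$ this is at least $r/k$ if $y=+1$, and at most $(r-1)/k$ if $y=-1$. In both cases,
$$\mathbf E_\mu V\le2\sqrt{rk\Delta_1}+k\Delta_1\le\tfrac18+9rk\Delta_1 .$$
Take $\gamma_1=9rk$ and all other coefficients 0. This suffices because $r\le\sqrt{r\ln k}$.

*(Case 2: $r>\ln k$.)* Let $L$ range over the powers of two with $128\le L<k$. Since $V\le k$,
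$$\mathbf E_\mu V\le128\,\mu(V>0)+\sum_LL\,\mu(V>L).\tag{4}$$
By (3), $\mu(V>0)\le\Delta_k$. For each $L$ we will find a size $\ell=\ell_L$ and an event $\mathcal E$ with
$$\nu^{(\ell)}(\mathcal E)\le L^{-2},\qquad\mu^{(\ell)}(\mathcal E)\ge\tfrac12\mu(V>L).\tag{5}$$
Given $A$, the count $x(A')$ is hypergeometric, so Chernoff bounds apply to it [Hoe63]. If its mean is $b$, each tail at distance $g$ has probability at most $\exp(-g^2/(2b+g))$.

If $L\le r^4$, take $\ell=\min\{k,\lceil24k(r+L)\ln L/L^2\rceil\}$. Let $\mathcal E$ be the event that the violation, computed with $(k/\ell)x(A')$ in place of $x(A)$, exceeds $L/2$. For $\ell=k$, (5) is immediate. Otherwise, by monotonicity it suffices to bound the probability of $\mathcal E$ when $V=0$, and that of its complement when $V=L$. In both situations $x(A)\le r+L$, so each probability is at most
$$\exp\Big(-\frac{\ell L^2}{12k(r+L)}\Big)\le L^{-2}.$$

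If $L>r^4$, take $\ell=\lceil16k/L\rceil\le17k/L$. For $y=+1$ we have $V\le r<L$, and the empty event satisfies (5). For $y=-1$, let $\mathcal E$ be the event $x(A')\ge8$. When $V>L$, the mean of $x(A')$ is at least 16, so $\mathcal E$ has probability at least $1-e^{-1.6}>1/2$. Under $\nu$ we have $x(A)<r<L^{1/4}$, and a union bound gives
$$\nu^{(\ell)}(\mathcal E)\le\frac{(17r/L)^8}{8!}\le\frac{17^8}{8!}L^{-6}\le L^{-2}.$$

Now (3) and (5) give $\mu(V>L)\le4\Delta_{\ell_L}+4L^{-2}$. Substituting in (4),
$$\mathbf E_\mu V\le\tfrac1{16}+128\Delta_k+\sum_L4L\,\Delta_{\ell_L},$$
and this defines the coefficients $\gamma_\ell$.

It remains to bound $\sum_LL\ell_L/k$. The scales $L>r^4$ contribute at most 17 each, for a total of $O(\ln k)$. A scale $L\le r^4$ contributes at most $\min\{L,\,24(r/L+1)\ln L\}+L/k$. Splitting the sum at $L=\sqrt{r\ln2r}$ shows that these scales total $O(\sqrt{r\ln2r}+\ln^22r)$. Since $2r\le k$ and $r>\ln k$, both totals are $O(\sqrt{r\ln k})$. □
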